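# Second-Order Differentiability and the Limits of Smoothing by Infimal Convolution

Claude

*Autonomous unpublished manuscript*

**Abstract** Infimal convolution with a supercoercive convex kernel of class $C^{1,1}$ turns a closed proper convex function on $\mathbb R^n$ into a $C^{1,1}$ function. We determine how much more can be gained when the kernel may depend on the function. For any countable family of closed proper convex functions, we prove by a fixed point argument that there is one such kernel for which all the smoothings are twice differentiable at every point, for every value of the smoothing parameter. An explicit example shows that this is the limit. For this function no supercoercive convex kernel gives a $C^2$ smoothing, a semismooth gradient, or a second-order expansion with a prescribed rate at every point. Moreover, no such kernel of class $C^2$ gives second derivatives everywhere. As an application, every convex body is a Minkowski summand of a body whose boundary is everywhere twice differentiable.

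**Keywords** Infimal convolution · Smoothing kernel · Second-order differentiability · Convex-composite · Minkowski summand

**Mathematics Subject Classification (2020)** 49J52 · 26B05 · 26B25 · 52A41

## 1 Introduction

A convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ and a convex kernel $\omega$ generate the family

$$(f\#\omega_\lambda)(x)=\inf_{u\in\mathbb R^n}\Big\{f(u)+\lambda\omega\Big(\frac{x-u}{\lambda}\Big)\Big\}\qquad(\lambda>0).$$

The quadratic kernel was introduced by Moreau [20], and general kernels are studied in [2, 8, 27]. Other approximation schemes give smoother functions, see, e.g., [1]. What distinguishes infimal convolution is its exact relation to $f$: it merely adds $\lambda\omega^*$ to the conjugate.

Burke and Hoheisel [9] show that a kernel yields continuously differentiable, epi-convergent approximations of all closed proper convex functions precisely when it is differentiable and supercoercive. They also show that $f\#\omega_\lambda$ inherits a Lipschitz gradient from $\omega$. They then ask whether a smoother kernel gives more, and observe that the quadratic kernel does not, already for indicator functions [9, Example 3.13]. This leaves open what a kernel chosen to suit $f$ can do.

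For the quadratic kernel, second derivatives of the envelope are tied to second-order properties of $f$, see [15, 18, 21]. Without such properties the gradient need not even be directionally differentiable [26]. In the parallel theory of Minkowski addition, $C^{1,1}$ regularity passes from one summand to the sum [17], whereas higher regularity can be lost even if both summands have it [4, 16]. Belegradek and Jiang [3] study whether a rotation of one summand repairs the loss. We know of no earlier result in dimension $n\ge2$ that goes beyond $C^{1,1}$, and hence beyond second derivatives almost everywhere, for infimal convolutions of an arbitrary convex function.

We prove that the exceptional null set can always be removed (Theorem 4.3). Given countably many closed proper convex functions $f$, any supercoercive convex kernel with Lipschitz gradient has an arbitrarily small perturbation $\omega$ for which

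$$(x,\lambda)\mapsto(f\#\omega_\lambda)(x)$$

is twice differentiable at *every* point of $\mathbb R^n\times(0,\infty)$.

We then show that the natural strengthenings of this statement are false (Proposition 5.2 and Theorem 5.3). No supercoercive kernel serves all $f$. For one explicit $f$, no supercoercive kernel makes the Hessian continuous or provides a prescribed rate in the second-order expansion. For the same $f$, the kernels that give second derivatives everywhere are never of class $C^2$. Thus additional smoothness of the kernel can even be an obstacle.

In one dimension, Theorem 4.3 is close to classical results of Zahorski [28] and of Bruckner and Goffman [7] on infinite derivatives and on differentiability after a change of variable. Our method is different. It is modeled on Levin's *neutral measure* [19], see also [12, Section 5], which is a measure, obtained as a fixed point, with respect to which every point is random. Here the kernel plays the role of the measure, and a stable version of Rademacher's theorem plays the role of the randomness test. A computability-theoretic relative of this version is due to Galicki and Turetsky [13]. Our fixed point lemma is also related to Gáspár's recent solution of Laczkovich's Lipschitz mapping problem [14], as explained after Lemma 4.1.

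Section 2 collects the tools we need. In Section 3 we show that a failure of twice differentiability is detected by an open condition which involves only a small volume. Section 4 contains the existence theorem and Section 5 the counterexamples. Section 6 treats convex-composite functions and convex bodies, and Section 7 contains concluding comments.

*Notation:* The closed Euclidean unit ball of $\mathbb R^n$ is $\mathbb B$, and $|A|$ is the Lebesgue measure of $A\subset\mathbb R^n$. For a convex set $C$ we write $\operatorname{ri}C$, $\delta_C$ and $\sigma_C$ for its relative interior, indicator function and support function. A convex body is a compact convex set with nonempty interior.

## 2 Preliminaries

Let $\Gamma$ be the class of closed proper convex functions on $\mathbb R^n$. A function $\omega\in\Gamma$ is *supercoercive* if $\omega(x)/\|x\|\to\infty$ as $\|x\|\to\infty$ or, equivalently, if its conjugate $\omega^*$ is finite. In this case

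$$f\#\omega_\lambda=(f^*+\lambda\omega^*)^*\qquad(f\in\Gamma,\ \lambda>0),\tag{1}$$

see [9, Lemma 3.5 and Proposition 3.6]. For $L>0$ put

$$\mathcal G_L:=\{g:\mathbb R^n\to\mathbb R\mid g\text{ convex, supercoercive and differentiable},\ \nabla g\text{ is $L$-Lipschitz}\}.$$

A function $g\in\Gamma$ lies in $\mathcal G_L$ if and only if $g^*$ is finite and strongly convex with modulus $1/L$ [24, Proposition 12.60]. For $g\in\mathcal G_L$ the sets

$$\partial g^*(y)=\{x\mid\nabla g(x)=y\}\qquad(y\in\mathbb R^n)$$

are nonempty, compact, convex and pairwise disjoint, and $g$ is affine on each of them.

All spaces of finite convex functions carry the metrizable topology of locally uniform convergence. On these spaces it agrees with epi-convergence, which is preserved by conjugation [24, Theorems 7.17 and 11.34]. If the functions and their limit are differentiable, the gradients also converge locally uniformly [23, Theorem 25.7].

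We call $g$ *twice differentiable at $x$* if $\nabla g$ exists near $x$ and is Fréchet differentiable at $x$. For a differentiable convex function on an open convex set, this holds if and only if the functions

$$h\mapsto t^{-2}\big[g(x+th)-g(x)-t\langle\nabla g(x),h\rangle\big]\tag{2}$$

converge pointwise to a quadratic form as $t\downarrow0$. Necessity is Taylor's formula. For sufficiency, note that the gradients of (2) are the difference quotients of $\nabla g$, and apply [23, Theorem 25.7].

The following lemma will carry second derivatives along sets on which a convex function is affine.

**Lemma 2.1** *Let $E\subset\mathbb R^m$ be relatively open and convex, and let $q_t:E\times\mathbb R^n\to\mathbb R$ be convex for $t>0$. Suppose that, for all $z$ in a dense subset of $E$, $q_t(z,\cdot)$ converges pointwise to a quadratic form as $t\downarrow0$. Then $q_t$ converges locally uniformly to a continuous function $q$, and $q(z,\cdot)$ is a quadratic form for every $z\in E$.*

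*Proof* By [23, Theorem 10.8], along any sequence $t_k\downarrow0$ the functions converge locally uniformly to a finite convex function. This limit is continuous, so it is determined by its values on a dense set and does not depend on the sequence. Finally, a pointwise limit of quadratic forms is a quadratic form. □

For $a:(0,\infty)\to\mathbb R$ define the *cubic variation*

$$\operatorname{Var}(a):=\sup_{N,\ 0<t_0<\dots<t_N}\Big(\sum_{j=1}^N|a(t_j)-a(t_{j-1})|^3\Big)^{1/3}.$$

If it is finite, then $a(t)$ has a finite limit as $t\downarrow0$. We use the following case of Bourgain's variational inequality.

**Theorem 2.2** [5, Lemma 3.11] *There is a constant $C_0$ such that, for all $\varphi\in L^2(\mathbb R)$,*

$$\int_{\mathbb R}\operatorname{Var}\Big(t\mapsto\frac1t\int_0^t\varphi(s+\tau)\,d\tau\Big)^2ds\le C_0\int_{\mathbb R}\varphi(s)^2\,ds.$$

## 3 Exceptional Sets, Sections, and Faces

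By Rademacher's theorem, the points at which $g\in\mathcal G_L$ is not twice differentiable lie in an open set of small measure. We need to choose this set so that it is stable under perturbations of $g$.

**Lemma 3.1** *Let $L,\eta>0$. There are sets $\Omega(g)\subset\mathbb R^n$ $(g\in\mathcal G_L)$ such that the following hold:*

a) *The set $\{(g,x)\mid x\in\Omega(g)\}$ is open in $\mathcal G_L\times\mathbb R^n$.*

b) *$|\Omega(g)|\le\eta$ for all $g\in\mathcal G_L$.*

c) *Each $g\in\mathcal G_L$ is twice differentiable at every $x\notin\Omega(g)$.*

*Proof* For $m\in\mathbb N$ fix a smooth, compactly supported function $\chi_m$ equal to $1$ on $m\mathbb B$. Given $m$ and $l\in\{1,\dots,n\}$, associate with $g\in\mathcal G_L$ the function

$$u:=\chi_m\cdot\Big(\frac{\partial g}{\partial x_l}-\frac{\partial g}{\partial x_l}(0)\Big).$$

It is Lipschitz with compact support, and $\|\nabla u\|_{L^2}$ is bounded independently of $g$. Moreover, $u(x)$ is jointly continuous in $(g,x)$. For $h,v\in\mathbb Q^n$ put $D_t^h(x):=(u(x+th)-u(x))/t$ and

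$$V_h(g,x):=\operatorname{Var}\big(t\mapsto D^h_t(x)\big)^2,\qquad J_{h,v}(g,x):=\int_0^\infty\big|D_t^{h+v}(x)-D_t^h(x)-D_t^v(x)\big|^2\,\frac{dt}t .$$

Both functions are lower semicontinuous in $(g,x)$, the first as a supremum of continuous functions and the second by Fatou's lemma.

Theorem 2.2, applied to the derivative of $u$ on each line parallel to $h$, gives

$$\int V_h(g,x)\,dx\le C_0\|h\|^2\|\nabla u\|_{L^2}^2 .$$

By Plancherel's theorem, with a constant $C_{h,v}$ depending only on $h$ and $v$,

$$\begin{aligned}\int J_{h,v}(g,x)\,dx&=\int|\hat u(\xi)|^2\int_0^\infty|e^{\mathrm it\langle\xi,h\rangle}-1|^2\,|e^{\mathrm it\langle\xi,v\rangle}-1|^2\,\frac{dt}{t^3}\,d\xi\\&\le C_{h,v}\int|\hat u(\xi)|^2\int_0^\infty\min\{1,t^4\|\xi\|^4\}\,\frac{dt}{t^3}\,d\xi=C_{h,v}\|\nabla u\|^2_{L^2}.\end{aligned}$$

Enumerate all the functions $V_h$ and $J_{h,v}$, for all $m$ and $l$, as $\Lambda_1,\Lambda_2,\dots$. We have shown that $\int\Lambda_j(g,x)\,dx\le M_j$ with constants $M_j>0$ independent of $g$. Define

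$$\Omega(g):=\bigcup_{j\ge1}\{x\mid\Lambda_j(g,x)>2^jM_j/\eta\}.$$

Then a) follows from lower semicontinuity and b) from Markov's inequality.

Now let $x\notin\Omega(g)$, take $m>\|x\|$, and fix $l$. Since all $V_h(g,x)$ are finite, $d(h):=\lim_{t\downarrow0}D_t^h(x)$ exists for $h\in\mathbb Q^n$. Since all $J_{h,v}(g,x)$ are finite, $d$ is additive on $\mathbb Q^n$, and so it extends to a linear form on $\mathbb R^n$. The difference quotients of $u$ are Lipschitz in $h\in\mathbb R^n$, uniformly in $t$. Hence they converge to this form uniformly on $\mathbb B$. Thus $\partial g/\partial x_l$ is differentiable at $x$, which proves c). □

A *section* of $g\in\mathcal G_L$ is a set $S=\{x\mid g(x)\le\ell(x)\}$, where $\ell$ is an affine function that exceeds $g$ somewhere. We call $\nabla\ell$ its *slope* and $\max(\ell-g)$ its *depth*. A section is a convex body with boundary $\{g=\ell\}$. If its slope is $y$, then it contains $\partial g^*(y)$, the set of maximizers of $\ell-g$.

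Sections may be arbitrarily eccentric, but they have the following covering property. It is in the spirit of [10], with no doubling hypothesis, and the proof adapts the overlap argument for Macbeath regions from [11].

**Lemma 3.2** *For $\theta\in(0,1)$ there is a constant $C(\theta)>0$, depending only on $n$ and $\theta$, with the following property. If $\Omega\subset\mathbb R^n$ is measurable and $S_1,\dots,S_N$ are sections of $g\in\mathcal G_L$ with $|S_i\cap\Omega|\ge\theta|S_i|$ for all $i$, then*

$$|S_1\cup\dots\cup S_N|\le C(\theta)|\Omega|.$$

*Proof* Write $S_i=\{e_i\ge0\}$ with the concave function $e_i=\ell_i-g$. Let $d_i=e_i(a_i)$ be the depth of $S_i$, and let $b_i$ be its centroid. The classical inclusion $b_i-S_i\subset n(S_i-b_i)$, see [25, Section 2.3], gives

$$S_i-S_i\subset(n+1)(S_i-b_i).\tag{3}$$

Put $\alpha:=\theta/(4n)$ and

$$S_i':=\alpha a_i+\alpha b_i+(1-2\alpha)S_i\subset S_i.$$

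As $(1-2\alpha)^n\ge1-\theta/2$, we have $|S_i'\cap\Omega|\ge\frac\theta2|S_i|$. By concavity and (3),

$$e_i(z)\ge\alpha d_i\quad\text{and}\quad z+\frac{\alpha}{n+1}(S_i-S_i)\subset S_i\qquad\forall z\in S_i'.\tag{4}$$

We claim that, with $\kappa:=1+(n+1)^2/\alpha^2$,

$$S_i'\cap S_j'\ne\emptyset,\quad d_j\le d_i\quad\Longrightarrow\quad S_j\subset b_i+\kappa(S_i-b_i).\tag{5}$$

Take $z\in S_i'\cap S_j'$ and $p\in S_j$, and put $v:=\frac\alpha{n+1}(p-z)$. By (4), $z\pm v\in S_j$. Hence the convex function $\Theta(w):=g(z+w)+g(z-w)-2g(z)$ satisfies

$$\Theta(v)=2e_j(z)-e_j(z+v)-e_j(z-v)\le2d_j.$$

Since $\Theta(0)=0$, it follows that $\Theta(\alpha v)\le2\alpha d_j$, and so

$$e_i(z+\alpha v)+e_i(z-\alpha v)=2e_i(z)-\Theta(\alpha v)\ge2\alpha(d_i-d_j)\ge0.$$

One of the points $z\pm\alpha v$ therefore lies in $S_i$, so that $\alpha v\in S_i-S_i$. As $p=z+\frac{n+1}{\alpha^2}\,\alpha v$, the claim follows from (3).

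Now run through the sections in order of decreasing depth, and select $S_j$ if $S_j'$ misses $S_i'$ for all previously selected $i$. Let $I$ be the set of selected indices. By (5),

$$|S_1\cup\dots\cup S_N|\le\kappa^n\sum_{i\in I}|S_i|\le\frac{2\kappa^n}\theta\sum_{i\in I}|S_i'\cap\Omega|\le\frac{2\kappa^n}{\theta}|\Omega|.\qquad\square$$

The next lemma is a version for faces of the familiar fact that an extreme point lies in arbitrarily small caps.

**Lemma 3.3** *Let $g\in\mathcal G_L$, $\bar y\in\mathbb R^n$, and let $E$ be a nonempty face of $\partial g^*(\bar y)$. For every $\varepsilon>0$ there is a section $S$ of $g$ with $E\subset S\subset E+\varepsilon\mathbb B$.*

*Proof* After subtracting an affine function, we may assume that $g\ge0$ and that $E$ is a face of $\{g=0\}$. The sets

$$Z:=\{x\mid\operatorname{dist}(x,E)=\varepsilon\}\quad\text{and}\quad\Pi:=\operatorname{conv}\{(x,g(x))\mid x\in Z\}$$

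are compact. If $(x,0)\in\Pi$ with $x\in E$, then $x$ is a convex combination, with positive weights, of points of $Z\cap\{g=0\}$. These points lie in the face $E$, which is impossible. Thus $\Pi$ and the compact convex set $E\times\{0\}$ can be strictly separated: there are $a\in\mathbb R^n$ and $\beta,c\in\mathbb R$ with

$$\langle a,x\rangle<c\quad(x\in E),\qquad\langle a,x\rangle+\beta g(x)>c\quad(x\in Z).$$

As $g\ge0$, we may increase $\beta$ to make it positive. The section determined by $\ell:=(c-\langle a,\cdot\rangle)/\beta$ contains $E$ and misses $Z$. Being connected, it lies in $E+\varepsilon\mathbb B$. □

Together, these lemmas yield the main tool of the paper.

**Proposition 3.4** *Let $L,\eta>0$. There are open sets $\mathcal U_y\subset\mathcal G_L$ $(y\in\mathbb R^n)$ such that the following hold for all $g\in\mathcal G_L$:*

a) *If $g$ belongs to no $\mathcal U_y$, then $g$ is twice differentiable at every point.*

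b) *If $Y\subset\mathbb R^n$ is finite and $g\in\mathcal U_y$ for all $y\in Y$, then $\sum_{y\in Y}|\partial g^*(y)|\le\eta$.*

*Proof* For each integer $k\ge2$, let $\Omega_k$ be given by Lemma 3.1 with $|\Omega_k(g)|\le2^{-k}\eta/C(1/k)$. Let $\mathcal U_y$ consist of those $g$ for which there are $k\ge2$ and a section $S$ of $g$ with slope $y$ such that

$$|S\cap\Omega_k(g)|>\frac1k|S|.\tag{6}$$

We first check that $\mathcal U_y$ is open. Let $S=\{g\le\ell\}$ satisfy (6), let $g_i\to g$, and put $S_i:=\{g_i\le\ell\}$. Choose a ball such that $g<\ell$ at its center and $g>\ell$ on its boundary. The same inequalities hold for $g_i$ when $i$ is large, and then $S_i$ is a section of $g_i$ contained in this ball. Each point outside $S$ is eventually outside $S_i$. By Lemma 3.1 a), each point of $\{g<\ell\}\cap\Omega_k(g)$ is eventually in $S_i\cap\Omega_k(g_i)$. Since $\{g=\ell\}$ is a null set, Fatou's lemma gives

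$$\limsup_{i\to\infty}|S_i|\le|S|,\qquad\liminf_{i\to\infty}|S_i\cap\Omega_k(g_i)|\ge|S\cap\Omega_k(g)|.$$

Hence $g_i\in\mathcal U_y$ for large $i$.

a) Fix $\bar x\in\mathbb R^n$, put $\bar y:=\nabla g(\bar x)$, and let $E$ be the face of $\partial g^*(\bar y)$ with $\bar x\in\operatorname{ri}E$ [23, Theorem 18.2]. We claim that $g$ is twice differentiable at the points of a dense subset of $E$.

Otherwise there are $x_0\in E$ and $\tau\in(0,1)$ such that $g$ is twice differentiable at no point of the compact set $E_0:=x_0+\tau(E-x_0)$. Take $k>\tau^{-n}$. By Lemma 3.1, $E_0+\varepsilon\mathbb B\subset\Omega_k(g)$ for some $\varepsilon>0$. For the section $S$ provided by Lemma 3.3 we then have

$$x_0+\tau(S-x_0)\subset S\cap\Omega_k(g).$$

The left-hand side has measure $\tau^n|S|$, so (6) holds. This contradicts the assumption on $g$ and proves the claim.

All points of $E$ share the same tangent affine function $\ell$. Apply Lemma 2.1 to the convex functions $q_t(x,h):=t^{-2}(g-\ell)(x+th)$ on $\operatorname{ri}E\times\mathbb R^n$. By the criterion (2), $g$ is twice differentiable at $\bar x$.

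b) For each $y\in Y$ choose $k(y)$ and a section $S_y$ with slope $y$ satisfying (6). The sets $\partial g^*(y)\subset S_y$ are pairwise disjoint. By Lemma 3.2,

$$\sum_{y\in Y}|\partial g^*(y)|\le\sum_{k\ge2}\Big|\bigcup_{k(y)=k}S_y\Big|\le\sum_{k\ge2}C(1/k)\,|\Omega_k(g)|\le\eta.\qquad\square$$

## 4 Adapted Kernels

We perturb a kernel by adding to its conjugate an element of

$$\mathcal W_r:=\{W:\mathbb R^n\to\mathbb R\mid W\text{ convex and $r$-Lipschitz},\ W(0)=0\}\qquad(r>0).$$

This space is compact by the Arzelà–Ascoli theorem. The following lemma takes the place of Levin's theorem [19]. The use of a partition of unity in its proof follows Browder [6].

**Lemma 4.1** *Let $\{\mathcal V_y\}_{y\in\mathbb R^n}$ be an open cover of $\mathcal W_r$. Then there are $W\in\mathcal W_r$ and a finite set $Y\subset\mathbb R^n$ such that*

$$W\in\bigcap_{y\in Y}\mathcal V_y\qquad\text{and}\qquad r\mathbb B\subset\bigcup_{y\in Y}\partial W(y).$$

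*Proof* Choose a finite subcover $\mathcal V_{y_1},\dots,\mathcal V_{y_N}$, and let $\Delta$ be the unit simplex in $\mathbb R^N$. A partition of unity gives a continuous map $\pi:\mathcal W_r\to\Delta$ such that $\pi_i(W)>0$ only if $W\in\mathcal V_{y_i}$. Fix $R>Nr\max_{i,j}\|y_i-y_j\|$. For $s\in\Delta$ define

$$\psi_s(p):=\max_{i}\{\langle y_i,p\rangle+Rs_i\}+\delta_{r\mathbb B}(p),\qquad W_s:=\psi_s^*-\psi_s^*(0)\in\mathcal W_r.$$

Since $|\psi_s^*-\psi_{s'}^*|\le R\|s-s'\|$ on $\mathbb R^n$, the map $s\mapsto W_s$ is continuous. By Brouwer's theorem there is $s\in\Delta$ with $\pi(W_s)=s$. Put $W:=W_s$ and $Y:=\{y_i\mid s_i>0\}$. Then $W\in\mathcal V_y$ for all $y\in Y$.

Let $p\in r\mathbb B$, and let $i$ attain the maximum in $\psi_s(p)$. Then $y_i\in\partial\psi_s(p)$, that is, $p\in\partial W(y_i)$. Comparing with an index $j$ for which $s_j\ge1/N$, we get

$$Rs_i\ge R/N-r\|y_i-y_j\|>0.$$

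Hence $y_i\in Y$. □

For a fixed open set $\Omega$ with $|\Omega|<|r\mathbb B|$, the lemma shows that the sets $\{W\mid y+\partial W(y)\subset\Omega\}$ do not cover $\mathcal W_r$. Thus some proximal mapping close to the identity sends $\mathbb R^n\setminus\Omega$ onto $\mathbb R^n$. This is the setting of Laczkovich's problem, which Gáspár [14] solved using proximal mappings, and we claim no novelty for that case. In our situation the exceptional set moves with $W$, and no exceptional point may remain. Proposition 3.4 deals with both difficulties.

**Proposition 4.2** *Let $r>0$. For $j$ in a finite or infinite set of positive integers, let $L_j,\lambda_j>0$ and let $T_j:\mathcal W_r\to\mathcal G_{L_j}$ be continuous. Suppose that $T_j(W)^*-\lambda_jW$ is convex for all $j$ and $W$. Then there is $W\in\mathcal W_r$ such that each $T_j(W)$ is twice differentiable at every point.*

*Proof* Let $\mathcal U^j_y\subset\mathcal G_{L_j}$ be given by Proposition 3.4 with $\eta_j:=2^{-j-1}\lambda_j^n|r\mathbb B|$. If the assertion fails, then by Proposition 3.4 a) the open sets

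$$\mathcal V_y:=\bigcup_jT_j^{-1}(\mathcal U_y^j)$$

cover $\mathcal W_r$. Take $W$ and $Y$ from Lemma 4.1. Then $Y$ is the union of the sets $Y_j:=\{y\in Y\mid T_j(W)\in\mathcal U^j_y\}$.

Since $T_j(W)^*-\lambda_jW$ is finite and convex, the subdifferential of $T_j(W)^*$ at $y$ contains a translate of $\lambda_j\partial W(y)$. Proposition 3.4 b) now gives the contradiction

$$|r\mathbb B|\le\sum_j\sum_{y\in Y_j}|\partial W(y)|\le\sum_j\lambda_j^{-n}\eta_j\le\tfrac12|r\mathbb B|.\qquad\square$$

We can now prove the existence theorem.

**Theorem 4.3** *Let $\mathcal F\subset\Gamma$ be countable, and let $\bar\omega\in\mathcal G_L$ and $\varepsilon>0$. There is a kernel $\omega\in\mathcal G_L$ such that the following hold:*

a) *$\omega(0)=\bar\omega(0)$, and $\|\nabla\omega(x)-\nabla\bar\omega(x)\|\le\varepsilon$ for all $x\in\mathbb R^n$.*

b) *For each $f\in\mathcal F$, the function*

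$$\Psi_f(x,\lambda):=(f\#\omega_\lambda)(x)$$

*is twice differentiable at every point of $\mathbb R^n\times(0,\infty)$.*

c) *$\omega$ is twice differentiable at every point.*

*Proof* We may assume that $\delta_{\{0\}}\in\mathcal F$. Let $\mathcal F'$ consist of the proper functions among $f+\delta_{k\mathbb B}$ $(f\in\mathcal F,\ k\in\mathbb N)$. Their conjugates are finite. Enumerate as $(f_j,\lambda_j)$ all pairs consisting of an element of $\mathcal F'$ and a positive rational number. Put $r:=\varepsilon/L$ and

$$T_j(W):=(f_j^*+\lambda_j\bar\omega^*+\lambda_jW)^*\in\mathcal G_{L/\lambda_j}\qquad(W\in\mathcal W_r).$$

These maps are continuous by the facts recalled in Section 2. Let $W$ be given by Proposition 4.2, and set

$$\omega:=(\bar\omega^*+W)^*+c\in\mathcal G_L,$$

where the constant $c$ is chosen so that $\omega(0)=\bar\omega(0)$. By (1), $f_j\#\omega_{\lambda_j}=T_j(W)+c\lambda_j$. Thus $f\#\omega_\lambda$ is everywhere twice differentiable whenever $f\in\mathcal F'$ and $\lambda>0$ is rational.

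a) If $y=\nabla\omega(x)$, then $x\in\partial\bar\omega^*(y)+\partial W(y)$. Hence $y=\nabla\bar\omega(x-p)$ for some $p\in r\mathbb B$, and $\|y-\nabla\bar\omega(x)\|\le Lr=\varepsilon$.

b) First let $f\in\mathcal F'$. By (1),

$$\Psi_f(x,\lambda)=\max_{y}\{\langle x,y\rangle-f^*(y)-\lambda\omega^*(y)\},$$

so $\Psi_f$ is jointly convex. Fix $(\bar x,\bar\lambda)$ with maximizer $\bar y$. Then $\bar x=u+\bar\lambda w$ for some $u\in\partial f^*(\bar y)$ and $w\in\partial\omega^*(\bar y)$. Consequently, $\bar y$ is also the maximizer at $(u+\lambda w,\lambda)$ for every $\lambda>0$. Put

$$\ell(x,\lambda):=\langle x,\bar y\rangle-f^*(\bar y)-\lambda\omega^*(\bar y),\qquad D(h,\lambda):=(\Psi_f-\ell)(u+\lambda w+h,\lambda).$$

The function $D$ is convex, and $\ell(\cdot,\lambda)$ is the tangent to $f\#\omega_\lambda\in\mathcal G_{L/\lambda}$ at $u+\lambda w$. Therefore

$$0\le D(h,\lambda)\le\frac L{2\lambda}\|h\|^2.$$

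In particular, $\Psi_f$ is differentiable at $(\bar x,\bar\lambda)$, and hence at every point, since $(\bar x,\bar\lambda)$ was arbitrary.

The functions $q_t(\lambda,h):=t^{-2}D(th,\lambda)$ are convex on $(0,\infty)\times\mathbb R^n$. For rational $\lambda$ they converge to a quadratic form in $h$. By Lemma 2.1 they converge locally uniformly to a continuous function $q$, with $q(\bar\lambda,\cdot)$ a quadratic form. It follows that

$$t^{-2}D(th,\bar\lambda+t\mu)=q_t(\bar\lambda+t\mu,h)\to q(\bar\lambda,h)\qquad\forall(h,\mu)\in\mathbb R^n\times\mathbb R.$$

By the criterion (2), $D$ is twice differentiable at $(0,\bar\lambda)$. Undoing the affine change of variables, we see that $\Psi_f$ is twice differentiable at $(\bar x,\bar\lambda)$.

Now let $f\in\mathcal F$, and let $N\subset\mathbb R^n\times(0,\infty)$ be compact. As $f$ has an affine minorant and $\omega$ is supercoercive,

$$f(u)+\lambda\omega\Big(\frac{x-u}\lambda\Big)\to\infty\qquad(\|u\|\to\infty)$$

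uniformly for $(x,\lambda)\in N$. For a fixed $u\in\operatorname{dom}f$, the same expression is bounded on $N$. Hence $\Psi_f=\Psi_{f+\delta_{k\mathbb B}}$ on $N$ for large $k$, and the previous case applies.

c) This follows from b), since $\omega=\Psi_{\delta_{\{0\}}}(\cdot,1)$. □

The kernel obtained in this way satisfies the hypotheses of [9, Theorem 3.10 and Corollary 3.12]. Thus $f\#\omega_\lambda$ still epi-converges to $f$, its gradients converge graphically to $\partial f$, and the Lipschitz modulus $L/\lambda$ is unchanged.

## 5 What No Kernel Can Achieve

We now show that Theorem 4.3 cannot be strengthened. The first lemma isolates the phenomenon behind [9, Example 3.13].

**Lemma 5.1** *Let $H_0:\mathbb R^n\to\mathbb R$ be convex, and let $a,p\in\mathbb R^n$ and $c,M>0$. Suppose that*

$$H_0(a+h)\le H_0(a)+\langle p,h\rangle+M\|h\|^2\quad\text{for all small }h.\tag{7}$$

*Then $g:=(H_0+c\|\cdot-a\|)^*$ is not twice differentiable at $p+ce$ for any unit vector $e$.*

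*Proof* Convexity and (7) imply $\nabla H_0(a)=p$. Hence $\partial g^*(a)=p+c\mathbb B$, and on this ball $g$ agrees with $\ell:=\langle a,\cdot\rangle-H_0(a)$. The function $\gamma(t):=(g-\ell)(p+(c+t)e)$ therefore vanishes for small $t\le0$. For small $t>0$, evaluating the supremum that defines $g$ at $a+\frac t{2M}e$ gives $\gamma(t)\ge t^2/(4M)$. So $\gamma$ is not twice differentiable at $0$. □

It follows that the kernel must depend on the function, and that the countability of $\mathcal F$ cannot be dropped.

**Proposition 5.2** *Let $\omega\in\Gamma$ be supercoercive. For almost every $a\in\mathbb R^n$ and all $\lambda>0$, the function $(\delta_{\mathbb B}+\langle a,\cdot\rangle)\#\omega_\lambda$ fails to be twice differentiable at some point.*

*Proof* By (1), this function is $(\lambda\omega^*+\|\cdot-a\|)^*$. By Alexandrov's theorem [24, Theorem 13.51], $\omega^*$ has a second-order expansion at almost every $a$. For such $a$, Lemma 5.1 applies with $H_0=\lambda\omega^*$. □

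For our main example, let $a_1,a_2,\dots$ be a dense sequence of distinct points in $\mathbb R^n$. Put $c_1:=\frac12$ and $c_k:=2^{-k}\min\{1,\min_{j<k}\|a_k-a_j\|\}$ for $k\geq2$. Define $f\in\mathcal G_1$ through

$$f^*(y):=\frac12\|y\|^2+\sum_{k=1}^\infty c_k\big(\|y-a_k\|-\|a_k\|\big).\tag{8}$$

Since $f$ is supercoercive, only supercoercive kernels $\omega\in\Gamma$ can make $f\#\omega_\lambda$ epi-converge to $f$ [9, Proposition 3.9 a)]. The next theorem therefore covers all convex kernels that are relevant for smoothing $f$.

Recall that semismoothness of $\nabla g$ at $\bar x$, the usual hypothesis for nonsmooth Newton methods [22], requires

$$\nabla g(x)-\nabla g(\bar x)-\nabla^2g(x)(x-\bar x)=o(\|x-\bar x\|)\tag{9}$$

as $x\to\bar x$ through points of twice differentiability.

**Theorem 5.3** *Let $f$ be given by (8), let $\omega\in\Gamma$ be supercoercive, and put $g:=f\#\omega_\lambda$ for some $\lambda>0$. Then the following hold:*

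a) *There is a set of infinite measure at each point of which $\nabla^2g$ exists but is discontinuous, and $\nabla g$ is not semismooth. In particular, $g$ is not of class $C^2$.*

b) *For every $\rho:(0,\infty)\to(0,\infty)$ with $\rho(t)\to0$ as $t\downarrow0$, there is a point $x$ at which no symmetric matrix $A$ satisfies*

$$g(x+h)=g(x)+\langle\nabla g(x),h\rangle+\tfrac12\langle Ah,h\rangle+O\big(\|h\|^2\rho(\|h\|)\big)\qquad(h\to0).\tag{10}$$

c) *If $\omega$ is of class $C^2$ on $\mathbb R^n$, then $g$ fails to be twice differentiable at some point.*

*Proof* By (1), $g^*=f^*+\lambda\omega^*$, so $g\in\mathcal G_1$. Each set $\Phi_k:=\partial g^*(a_k)$ contains a ball of radius $c_k$, and $g$ is affine on $\Phi_k$.

a) Let $P$ be the set of points where $\nabla^2g$ exists and is nonsingular. The map $\nabla g$ is $1$-Lipschitz and onto. By Rademacher's theorem and the area formula, it sends $\mathbb R^n\setminus P$ to a null set. Hence $\nabla g(P)$ has full measure, and $|P|=\infty$.

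Let $\bar x\in P$ and $\bar y:=\nabla g(\bar x)$. As $\nabla g$ is constant on the convex set $\partial g^*(\bar y)$ and $\nabla^2g(\bar x)$ is nonsingular, we have $\partial g^*(\bar y)=\{\bar x\}$. The mapping $\partial g^*$ is outer semicontinuous and locally bounded, and the $a_k$ are dense. Therefore

$$\text{every neighborhood of a point of $P$ contains some }\Phi_k.\tag{11}$$

So there are points $x\to\bar x$ with $\nabla^2g(x)=0$, and the Hessian is discontinuous at $\bar x$. Along these points the left-hand side of (9) equals $\nabla^2g(\bar x)(x-\bar x)+o(\|x-\bar x\|)$. Hence (9) fails.

b) Let $P_m$ be the set of $x\in\operatorname{cl}P$ for which there is a symmetric matrix $A=A(x)$ such that the remainder in (10) is at most $m\|h\|^2\rho(\|h\|)$ in absolute value for $0<\|h\|\le1/m$. This matrix is unique and has norm at most $1$. The defining inequalities are closed conditions on $(x,A)$. Hence $P_m$ is closed and $A(\cdot)$ is continuous on $P_m$.

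Suppose that b) fails. Then the sets $P_m$ cover $\operatorname{cl}P$. By Baire's theorem there are $m$ and an open set $V$ with $\emptyset\ne V\cap\operatorname{cl}P\subset P_m$. Pick $\bar x\in V\cap P$.

Each $\Phi_k$ contains a point $z_k\in\operatorname{cl}P$. Indeed, choose $x^i\in P$ with $\nabla g(x^i)\to a_k$ and take a cluster point of this bounded sequence. By (11), there are points $z_k\in P_m$ arbitrarily close to $\bar x$. For these, the quadratic form of $A(z_k)$ vanishes on $\Phi_k-z_k$, which has interior points, so $A(z_k)=0$. By continuity, $\nabla^2g(\bar x)=A(\bar x)=0$. This contradicts $\bar x\in P$.

c) The $C^1$ map $\nabla\omega$ is onto, and $\|\nabla\omega(x)\|\to\infty$ as $\|x\|\to\infty$. Its set of critical values is therefore closed, and it is null by Sard's theorem. Thus some $a_j$ is a regular value, and by the inverse function theorem $\omega^*$ is $C^2$ near $a_j$. Moreover,

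$$\|b+h\|\le\|b\|+\frac{\langle b,h\rangle}{\|b\|}+\frac{\|h\|^2}{2\|b\|}\quad(b\ne0),\qquad\text{and}\qquad\sum_{k\ne j}\frac{c_k}{\|a_j-a_k\|}<\infty.$$

Hence the convex function $H_0:=g^*-c_j\|\cdot-a_j\|$ satisfies (7) at $a=a_j$ for suitable $p$ and $M$. Lemma 5.1 completes the proof. □

Parts a) and b) show that Theorem 4.3 b) is sharp, and part c) shows that Theorem 4.3 c) is sharp.

## 6 Application to Convex-Composite Functions and Convex Bodies

For a convex-composite function, the kernel has to be adapted only to the outer function.

**Corollary 6.1** *For each $f\in\Gamma$ there is $\omega\in\mathcal G_1$ such that, for every $C^2$ map $G:\mathbb R^p\to\mathbb R^n$, the following hold for $\phi:=f\circ G$ and $\phi_\lambda:=(f\#\omega_\lambda)\circ G$:*

a) *For all $\lambda>0$, $\phi_\lambda$ is twice differentiable at every point and has a locally Lipschitz gradient.*

b) *As $\lambda\downarrow0$, $\phi_\lambda$ increases pointwise and epi-converges to $\phi$.*

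c) *If $\bar x\in\operatorname{dom}\phi$ satisfies the basic constraint qualification $N_{\operatorname{dom}f}(G(\bar x))\cap\ker G'(\bar x)^T=\{0\}$, then $\nabla\phi_\lambda$ converges graphically to the limiting subdifferential $\partial\phi$ on a neighborhood of $\bar x$.*

*Proof* Apply Theorem 4.3 with $\mathcal F=\{f\}$ and $\bar\omega=\frac12\|\cdot\|^2$. Part a) follows from the chain rule. Since $\omega(0)=0$, parts b) and c) follow from [9, Theorems 5.3 and 5.9]. □

Proposition 4.2 also applies to Minkowski addition.

**Theorem 6.2** *For every convex body $K\subset\mathbb R^{n+1}$ there is a convex body $M$ such that the boundary of $K+M$ is everywhere twice differentiable. That is, near each of its points it is the graph of a twice differentiable function in suitable orthonormal coordinates.*

*Proof* For $W\in\mathcal W_1$ put

$$N_W:=\{(p,\tau)\mid W^*(p)\le\tau\le2\}\subset\mathbb B\times[0,2].$$

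As $\min W^*=0$, the epigraph of $W^*$ meets the interior of the half-space $\{\tau\le2\}$. By [24, Theorems 11.34 and 4.32], the compact convex set $N_W$ depends continuously on $W$. If $y\in\mathbb B$ and $p\in\partial W(y)$, then $W^*(p)=\langle p,y\rangle-W(y)\le2$. Hence

$$\sigma_{N_W}(y,-1)=W(y)\qquad\forall y\in\mathbb B.\tag{12}$$

Choose rotations $Q_1,\dots,Q_m$ such that the cones $Q_j\{t(y,-1)\mid t>0,\ \|y\|<1\}$ cover $\mathbb R^{n+1}\setminus\{0\}$. Put $K_j(W):=K+\sum_{i\ne j}Q_iN_W$ and define $T_j(W)$ through

$$T_j(W)^*(y):=\sqrt{1+\|y\|^2}+\operatorname{dist}(y,\mathbb B)^2+\sigma_{K_j(W)}\big(Q_j(y,-1)\big)+W(y).$$

The sum of the first two terms is strongly convex on $\mathbb R^n$. Indeed, both are convex, the Hessian of the first is uniformly positive definite on $2\mathbb B$, and that of the second is so outside $2\mathbb B$. Thus Proposition 4.2 applies with $\lambda_j=1$. Take the resulting $W$ and set

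$$M:=B+\sum_{i=1}^mQ_iN_W,$$

where $B$ is the closed unit ball of $\mathbb R^{n+1}$.

Let $\gamma_j(x):=\inf\{\tau\mid Q_j(x,\tau)\in K+M\}$. Then $\gamma_j\in\Gamma$ and $\gamma_j^*(y)=\sigma_{K+M}(Q_j(y,-1))$. By (12), $\gamma_j^*$ and $T_j(W)^*$ have the same values, and hence the same subdifferentials, on the interior of $\mathbb B$. Consequently $\gamma_j=T_j(W)$ on the open set

$$X_j:=\bigcup_{\|y\|<1}\partial\gamma_j^*(y)=\{x\mid\|\nabla T_j(W)(x)\|<1\}.$$

Every boundary point of $K+M$ has an outer normal in one of the cones, so it has the form $Q_j(x,\gamma_j(x))$ with $x\in X_j\subset\operatorname{int}\operatorname{dom}\gamma_j$. Near this point the boundary is the rotated graph of $\gamma_j=T_j(W)$. □

## 7 Final Remarks

For an arbitrary closed proper convex function, a suitable supercoercive kernel provides second derivatives at every point, at no cost in epi-convergence, graph convergence or the Lipschitz modulus of the gradient (Theorem 4.3). In general it provides neither continuity of these derivatives nor a prescribed rate in the expansion, and it cannot itself be taken of class $C^2$ (Theorem 5.3). It also cannot be chosen independently of the function (Proposition 5.2).

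The counterexamples are explicit. The kernel of Theorem 4.3, by contrast, comes from compactness and Brouwer's theorem, and the proof gives no formula for it. We also do not know whether it can always be chosen strictly convex, which would make the minimizer in the definition of $f\#\omega_\lambda$ unique.

## References

1. Azagra, D.: Global and fine approximation of convex functions. Proc. Lond. Math. Soc. **107**, 799–824 (2013)
2. Beck, A., Teboulle, M.: Smoothing and first order methods: a unified framework. SIAM J. Optim. **22**, 557–580 (2012)
3. Belegradek, I., Jiang, Z.: Smoothness of Minkowski sum and generic rotations. arXiv:1607.02753 (2016)
4. Boman, J.: The sum of two plane convex $C^\infty$ sets is not always $C^5$. Math. Scand. **66**, 216–224 (1990)
5. Bourgain, J.: Pointwise ergodic theorems for arithmetic sets. Publ. Math. IHÉS **69**, 5–45 (1989)
6. Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. **177**, 283–301 (1968)
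7. Bruckner, A.M., Goffman, C.: Differentiability through change of variables. Proc. Am. Math. Soc. **61**, 235–241 (1976)
8. Burke, J.V., Hoheisel, T.: Epi-convergent smoothing with applications to convex composite functions. SIAM J. Optim. **23**, 1457–1479 (2013)
9. Burke, J.V., Hoheisel, T.: Epi-convergence properties of smoothing by infimal convolution. Set-Valued Var. Anal. **25**, 1–23 (2017)
10. Caffarelli, L.A., Gutiérrez, C.E.: Real analysis related to the Monge–Ampère equation. Trans. Am. Math. Soc. **348**, 1075–1092 (1996)
11. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika **17**, 1–20 (1970)
12. Gács, P.: Uniform test of algorithmic randomness over a general space. Theor. Comput. Sci. **341**, 91–137 (2005)
13. Galicki, A., Turetsky, D.: Randomness and differentiability in higher dimensions. arXiv:1410.8578 (2014)
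14. Gáspár, A.: Solution of Laczkovich's Lipschitz mapping problem. arXiv:2610.38834 (2026)
15. Hang, N.T.V., Sarabi, E.: Smoothness of subgradient mappings and its applications in parametric optimization. arXiv:2311.06026 (2023)
16. Kiselman, C.O.: Smoothness of vector sums of plane convex sets. Math. Scand. **60**, 239–252 (1987)
17. Krantz, S.G., Parks, H.R.: On the vector sum of two convex sets in space. Can. J. Math. **43**, 347–355 (1991)
18. Lemaréchal, C., Sagastizábal, C.: Practical aspects of the Moreau–Yosida regularization: theoretical preliminaries. SIAM J. Optim. **7**, 367–385 (1997)
19. Levin, L.A.: Uniform tests of randomness. Soviet Math. Dokl. **17**, 337–340 (1976)
20. Moreau, J.J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. France **93**, 273–299 (1965)
21. Poliquin, R.A., Rockafellar, R.T.: Generalized Hessian properties of regularized nonsmooth functions. SIAM J. Optim. **6**, 1121–1137 (1996)
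22. Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Program. **58**, 353–367 (1993)
23. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
24. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
25. Schneider, R.: Convex Bodies: The Brunn–Minkowski Theory, 2nd edn. Cambridge University Press, Cambridge (2014)
26. Shapiro, A.: Directionally nondifferentiable metric projection. J. Optim. Theory Appl. **81**, 203–204 (1994)
27. Strömberg, T.: The operation of infimal convolution. Dissertationes Math. **352** (1996)
28. Zahorski, Z.: Über die Menge der Punkte in welchen die Ableitung unendlich ist. Tôhoku Math. J. **48**, 321–330 (1941)
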